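# Robust Adaptive Control with √T Regret via Leaky Fallbacks

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive controller should be efficient when disturbances are random and robust when they are not. For linear systems with quadratic costs, efficiency means regret of order $\sqrt T$. Robustness means a small $\ell_2$ gain for the whole closed loop, learning included. These guarantees have so far belonged to different controllers. We give a method, LEASH, that has both. For every compact set of stabilizable systems and every $\epsilon\in(0,1]$, its gain is within a factor $1+\epsilon$ of the best gain of any adaptive controller. This bound holds for every disturbance sequence and has no additive term. Under Gaussian noise, its regret is $\tilde O(\sqrt T+\min\{T,1/\epsilon\})$, and we prove a lower bound that matches up to logarithms. Applied to Rantzer's minimax adaptive controllers, LEASH gives $\tilde O(\sqrt T)$ regret and leaves their certified gain unchanged.

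## 1 Introduction

Learning changes the feedback loop in which it takes place. An adaptive controller that is well behaved under its modelling assumptions can be destabilized by small unmodelled dynamics (Rohrs et al., 1985). The standard protection is a bound on the $\ell_2$ gain from disturbances to costs. If the closed loop, including its learning rule, has gain $\gamma$, then it tolerates every unmodelled feedback of gain below $1/\gamma$.

Existing theory asks the designer to choose. Algorithms for learning the linear quadratic regulator (LQR) have $\tilde O(\sqrt T)$ regret under random noise, but come without a gain bound. Those that inject exploration noise unconditionally have infinite gain, because they pay even when there is no disturbance. Minimax adaptive controllers have a certified gain, but behave like $H_\infty$ state feedback once the plant is identified. Their regret is linear whenever this feedback differs from the LQR. This leaves a basic question: how much worst-case gain must be given up to learn at the optimal rate?

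We show that a relative loss of $T^{-1/2}$ always suffices and, up to logarithms, is sometimes necessary. Our method is **L**eaking **E**nergy for **A**daptation with **S**ure $\boldsymbol H_\infty$ bounds (LEASH). It uses a robust adaptive controller as a black-box fallback, and it lets a learner act whenever the slack in the gain inequality covers a return to that fallback. The difficulty is to obtain this slack, since the fallback is entitled to spend all of it. LEASH takes slack away from the fallback by repeatedly shrinking its entire history. This operation needs no estimate of the plant.

**Our contribution.**

- First, we give a wrapper that preserves the gain of its fallback exactly, on every trajectory (Theorem 1). The fallback may be any nonlinear, history-dependent controller with a margin in the sense of Definition 2. The systems need not have a common stabilizing feedback.
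- Next, we prove that LEASH has $\tilde O(\sqrt T)$ regret plus an overhead that does not grow with $T$ (Theorem 2). With gain within a factor $1+\epsilon$ of the minimax gain, the regret is $\tilde O(\sqrt T+\min\{T,1/\epsilon\})$ (Corollary 1). To our knowledge, no earlier controller was shown to combine sublinear LQR regret with a finite gain on an arbitrary compact set of stabilizable systems.
- Finally, we exhibit one set of systems on which this rate is optimal up to logarithms, simultaneously for all $T$ and $\epsilon$ (Theorem 3).

## 2 Related Works

Earlier work studies stochastic regret, worst-case gain, or ways of combining two guarantees.

**Stochastic regret.** Abbasi-Yadkori and Szepesvári (2011) obtained $\tilde O(\sqrt T)$ regret for the LQR. Efficient algorithms followed (Cohen et al., 2019; Mania et al., 2019), as did matching lower bounds (Simchowitz and Foster, 2020; Cassel et al., 2020). Liu (2026) characterizes when known structure permits logarithmic local minimax regret. Our learning phase is standard certainty equivalence with decaying exploration noise, in the stepwise form of Wang and Janson (2021).

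**Worst-case gain.** Finite-gain adaptive control goes back to Cusumano and Poolla (1988), Didinsky and Başar (1994) and Vinnicombe (2004). We use the game of Rantzer (2021), who constructs controllers for finite model sets. Ghai et al. (2022) and Rantzer (2026) treat other classes. The closest work is that of Renganathan et al. (2023). They compare Rantzer's controller with the $H_\infty$ controller of the true plant under square-summable disturbances. They close by asking for regret-optimal adaptive controllers that are less conservative than minimax ones. We study this design question for the usual stochastic regret against the LQR.

**Combining guarantees.** Mixed $H_2/H_\infty$ design optimizes over linear controllers for a fixed plant (Zhang et al., 2021; Malik et al., 2024). Nonstochastic control handles adversarial disturbances (Agarwal et al., 2019; Goel et al., 2023), but its bounds contain additive terms that depend on the horizon and on a bound for the disturbances.

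Spending accumulated slack is an established idea in adaptive filtering (Hassibi and Kailath, 1997), predictive control (Chen and Scherer, 2006) and conservative bandits (Wu et al., 2016). Our test for overriding the fallback has the form of the online cost tracking rule of Wendl et al. (2026): realized cost plus a pessimistic cost-to-go of the fallback must fit within a budget. In our problem the budget starts at zero and depends on the unknown plant. The new ingredient is the rescaling that builds it up at the optimal rate.

## 3 Problem Setting

**Linear systems.** We consider
$$x_{t+1}=A_\star x_t+B_\star u_t+w_t,\qquad x_0=0,$$
with $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The matrix $\theta_\star=[A_\star\ B_\star]$ is an unknown element of a known set $\Theta$. Write $z_t=(x_t,u_t)$ and $|x|_Q^2=x^\top Qx$. The cost is $c_t=c(z_t)=|x_t|_Q^2+|u_t|_R^2$ for known $Q,R\succ0$. After scaling the cost, we may assume $Q,R\succeq I$.

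**Assumption 1.** The set $\Theta$ is compact, every $\theta=[A\ B]\in\Theta$ is stabilizable, and $A\ne0$ for at least one $\theta\in\Theta$.

The last condition only excludes a trivial case, in which $u_t=0$ is optimal for both criteria below. We put $b=\max\{1,\max_\Theta\|\theta\|\}$.

**Gain.** A controller chooses $u_t$ as a measurable function of $x_0,\dots,x_t$ and a random seed. Every $\theta\in\Theta$ explains every trajectory, through the disturbances $w_t(\theta)=x_{t+1}-\theta z_t$.

**Definition 1.** A controller has *gain at most $\gamma$* if, for every seed, every state sequence with $x_0=0$, every $\theta\in\Theta$ and every $T\geq0$,
$$\sum_{t=0}^{T}c_t\le\gamma^2\sum_{t=0}^{T-1}|w_t(\theta)|^2. \tag{1}$$
The *minimax gain* $\gamma_*$ is the infimum of the achievable values of $\gamma$.

Lemma 1 shows that $\gamma_*<\infty$ under Assumption 1.

**Regret.** Let $P(\theta)\succeq Q$ be the stabilizing solution of the LQR Riccati equation, and let $u=K(\theta)x$ be the optimal feedback. Then $|x|_{P(\theta)}^2$ is the least total cost from $x$ without disturbances, and
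$$c(x,u)+|Ax+Bu|_P^2=|x|_P^2+|u-Kx|^2_{R+B^\top PB}. \tag{2}$$
Both $P$ and $K$ are locally Lipschitz on the open set of stabilizable pairs (see Simchowitz and Foster, 2020), hence Lipschitz on $\Theta$. For independent $w_t\sim\mathcal N(0,I)$, the optimal average cost is $\operatorname{tr}P(\theta_\star)$, and the regret is
$$\mathrm{Reg}(T)=\sum_{t=0}^{T-1}c_t-T\operatorname{tr}P(\theta_\star).$$
All probabilities refer to this noise model and to the controller's seed. The price of robustness is described by
$$\mathcal R^*(T,\epsilon)=\inf\Big\{\sup_{\theta_\star\in\Theta}\mathbb E\,\mathrm{Reg}(T)\ :\ \text{the controller has gain at most }(1+\epsilon)\gamma_*\Big\}.$$

**Fallbacks.** We need a robust controller that can be started from any state.

**Definition 2.** Let $\epsilon\in(0,1)$. A measurable map $\pi$ from finite state sequences to inputs is a *$(\gamma,\epsilon)$-fallback* if, for all $y_0,\dots,y_k$ and all $[A\ B]\in\Theta$, the inputs $v_j=\pi(y_0,\dots,y_j)$ satisfy
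$$\sum_{j\le k}c(y_j,v_j)\le\gamma^2\Big((1-\epsilon)|y_0|^2+\sum_{j<k}|y_{j+1}-Ay_j-Bv_j|^2\Big). \tag{3}$$

Any controller with gain at most $\gamma_0<\gamma$ yields a $(\gamma,1-\gamma_0^2/\gamma^2)$-fallback. To see this, fix its seed and feed it $0,y_0,y_1,\dots$. Its first input is zero by (1), so $y_0$ acts as its first disturbance.

A fallback can also exist without any increase in gain. The controllers of Rantzer (2021, Theorem 3) satisfy $\sum_t(c_t-\gamma^2|w_t|^2)\le\max_{i,j}|x_0|^2_{P_{ij}}$ for finitely many matrices $P_{ij}\prec\gamma^2I$. They are therefore $(\gamma,\epsilon)$-fallbacks for their own $\gamma$ and some $\epsilon>0$.

## 4 LEASH: Leaking Energy for Adaptation with Sure $H_\infty$ Bounds

Fix a $(\gamma,\epsilon)$-fallback $\pi$ and an integer $\ell\ge1$. LEASH has two phases: **(i)** a warm-up that extracts slack from $\pi$, and **(ii)** a learning phase that holds this slack as insurance.

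**Tracking the budget.** For each $\theta\in\Theta$, define the *budget*
$$S_t(\theta)=\sum_{s<t}\big(\gamma^2|w_s(\theta)|^2-c_s\big)-|x_t|_Q^2.$$
Inequality (1) says exactly that $S_t(\theta)\ge|u_t|_R^2$ for all $t$ and $\theta$.

The controller maintains a *copy* of $\pi$. A copy consists of a list $y_0,\dots,y_k$ and a scale $\alpha>0$ with $\alpha y_k=x_t$. A *fresh copy* has the list $(x_t)$ and scale $1$, and we start with a fresh copy at time $0$. With $v_j$ as in Definition 2, the copy proposes the input $\bar u_t=\alpha v_k$. We write $\bar z_t=(x_t,\bar u_t)$. The *credit* of the copy is
$$W_t(\theta)=\alpha^2\Big[\gamma^2(1-\epsilon)|y_0|^2+\sum_{j<k}\big(\gamma^2|y_{j+1}-Ay_j-Bv_j|^2-c(y_j,v_j)\big)-|y_k|_Q^2\Big].$$
This is the amount that the copy is entitled to spend. By (3), whatever the list is,
$$W_t(\theta)\ge|\bar u_t|_R^2\qquad\text{for all }\theta\in\Theta. \tag{4}$$
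The *free budget* is $F_t(\theta)=S_t(\theta)-W_t(\theta)$.

**Two moves.** At each time the controller makes one of the following moves.

- **Override$(u)$.** Play $u_t=u$ and start a fresh copy at time $t+1$. This move is *admissible* if
$$\min_{\theta\in\Theta}S_t(\theta)\ge|u|_R^2+\gamma^2b^2|(x_t,u)|^2/\epsilon. \tag{5}$$
- **Leak$(\lambda)$**, for $\lambda\in[0,\tfrac12]$. Play $u_t=(1-\lambda)\bar u_t$. If $\lambda>0$ and $|x_{t+1}|>2b\ell/\epsilon$, start a fresh copy. Otherwise multiply $\alpha$ by $1-\lambda$ and then append $x_{t+1}/\alpha$ to the list. This move is *admissible* if $\lambda=0$, or if
$$|\bar z_t|\le\ell\quad\text{and}\quad\min_{\theta\in\Theta}F_t(\theta)\ge7\gamma^2b^2\ell^2\lambda/\epsilon. \tag{6}$$

In particular, Leak$(0)$ simply follows the current copy.

**Theorem 1 (Gain guarantee).** *Every controller that makes only admissible moves has gain at most $\gamma$.*

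The proof is in Appendix A.

**Building up slack.** Overriding at a typical state requires a budget of order $1/\epsilon$. Following the fallback does not increase the free budget at all. Even if the fallback comes from a controller with gain $\gamma\sqrt{1-\epsilon}$, the guaranteed surplus is only of order $\epsilon$ per step. Waiting for it would take order $1/\epsilon^2$ steps.

A leak moves a fraction of about $2\lambda$ of the credit into the free budget. Under random noise, the credit is often of constant size. A free budget $F$ permits $\lambda$ of order $\epsilon F$, up to logarithms, so $F$ can double every $\tilde O(1/\epsilon)$ steps.

**Learning.** After the warm-up we run the following learner, whose time index starts at zero.

> **Algorithm 1: Certainty-equivalent learner**
>
> At time $t$, draw $g_t\sim\mathcal N(0,I_m)$ and propose $u_t=v_t+\sigma_tg_t$, where $\sigma_t=(t+1)^{-1/4}$.
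>
> 1. If $t<\ell^3$, take $v_t=\pi(x_0,\dots,x_t)$.
> 2. If $t\ge\ell^3$, take $v_t=K(\hat\theta_t)x_t$, where $\hat\theta_t$ minimizes $\sum_{s<t}|w_s(\theta)|^2$ over $\Theta$.

> **Algorithm 2: LEASH**
>
> Set $H=\ell^4$, $N=\ell^8\lceil1/\epsilon\rceil$ and $\lambda^{(k)}=2^{k-\ell}/(8H)$. Call a time $t\ge1$ *active* if $|\bar z_t|\le\ell$.
>
> 1. At time $0$, use Override$(0)$.
> 2. For $k=1,\dots,\ell$, use Leak$(\lambda^{(k)})$ at each of the next $N$ active times, and Leak$(0)$ at inactive times. These $N$ active times form *stage $k$*.
> 3. From the time $\tau$ that follows the last stage, run Algorithm 1 and apply each of its proposals by Override.
> 4. If a requested move is ever inadmissible, use Leak$(0)$ at that time and at all later times.

**Theorem 2 (Regret at unchanged gain).** *Suppose Assumption 1 holds and fix $\bar\gamma<\infty$. There are constants $C_0,C$, depending only on $(\Theta,Q,R,\bar\gamma)$, with the following property. Let $\pi$ be a $(\gamma,\epsilon)$-fallback with $\gamma\le\bar\gamma$, let $\delta\in(0,1)$, and set $\ell=\lceil C_0\log(2/(\epsilon\delta))\rceil$. Then LEASH has gain at most $\gamma$. Moreover, for every $\theta_\star\in\Theta$, with probability at least $1-\delta$,*
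$$\mathrm{Reg}(T)\le C\Big((\ell+\log T)\sqrt T+\frac{\ell^9}{\epsilon}\Big)\qquad\text{for all }T\ge1.$$

**Corollary 1.** *Under Assumption 1, there is a constant $C=C(\Theta,Q,R)$ such that, for all $T\ge2$ and $\epsilon\in(0,1]$,*
$$\mathcal R^*(T,\epsilon)\le C\big(\sqrt T\log T+\min\{T,\ \epsilon^{-1}\log^9T\}\big).$$

**Proof sketch.** We first show that $n\gamma_*^2$ strictly exceeds the LQR cost of every system in $\Theta$. This gap is used twice.

**(i)** During the warm-up, it makes the credit a nonnegative quadratic function of the latest noise with nonzero curvature. The credit is therefore rarely small. A leak also creates a cross term in the free budget, and for a wrong model this term can be systematically harmful. However, it is harmful only if that model predicts poorly. The model's credit is then large, and later leaks recover the loss.

**(ii)** During learning, the gap makes every model's budget grow linearly. Test (5) then never fails, so the learner runs undisturbed.

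Appendix B contains the full argument.

**Computation.** The functions $S_t$, $W_t$ and $F_t$ are quadratic in $\theta$ and can be updated recursively. A step needs at most one call to $\pi$, two minimizations of a quadratic over $\Theta$, and one Riccati solution. For finite $\Theta$, the minimizations are enumerations. The constant $C_0$ affects only the regret, since Theorem 1 holds for every $\ell$. We do not address the separate problem of computing a nearly minimax fallback.

## 5 Optimality

Let $n=m=2$ and $Q=R=I$. Let $\Theta_0$ consist of the systems
$$A=\operatorname{diag}(1,\tfrac14),\qquad B=\operatorname{diag}(1,\beta),\qquad\beta\in[-1,1].$$

**Theorem 3 (Lower bound).** *There is an absolute constant $C$ such that, for $\Theta=\Theta_0$, all $T\ge1$ and all $\epsilon\in[0,1]$,*
$$\mathcal R^*(T,\epsilon)\ge\frac1C\big(\sqrt T+\min\{T,1/\epsilon\}\big)-C,$$
*where $1/0=\infty$.*

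The proof is in Appendix C. In the first coordinate, a nearly minimax controller must stay close to deadbeat control until it has seen disturbance energy of order $1/\epsilon$. The second coordinate supplies the usual cost of learning.

Thus Corollary 1 is tight up to logarithms. The case $\epsilon=0$ shows that exact minimax gain can force linear regret, so the margin in Definition 2 cannot be dropped.

## 6 Conclusion

Optimal-rate learning of the LQR is compatible with a worst-case gain of $(1+T^{-1/2})\gamma_*$. When the robust controller has a margin, its certified gain need not increase at all. Our results assume full state observation, and the regret bounds assume Gaussian noise. We have not optimized the logarithmic factors or made the dependence on $\Theta$ explicit. Output feedback is a natural next case, since there the controller observes neither the disturbance nor the cost.

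## A Gain Guarantee

We first check that fallbacks exist. The argument is of the classical switching type and is included for completeness.

**Lemma 1.** *Under Assumption 1, $\gamma_*<\infty$.*

*Proof.* Each feedback $K(\theta)$ is uniformly exponentially stabilizing near $\theta$. Hence $\Theta$ is a union of compact sets $\Theta_1,\dots,\Theta_q$, with feedbacks $K_1,\dots,K_q$ and a constant $G$, such that using $K_i$ at times $r,\dots,t$ gives
$$\sum_{s=r}^tc_s\le G(|x_r|^2+E_t^i),\qquad E_t^i:=\min_{\theta\in\Theta_i}\sum_{s<t}|w_s(\theta)|^2.$$
Put $E_t=\min_iE_t^i$, $Y_t=\sum_{s<t}c_s$, $G'=1+G(2b^2+3)$ and $L=2(G')^q$.

The controller keeps a level $h$, initially $0$. At time $t$, it resets $h$ to $LE_t$ if $E_t>h$. It then plays $K_ix_t$ for the least $i$ with $E_t^i\le h$. While $h=0$, all states and inputs vanish.

While $h$ is fixed, the index $i$ never decreases, so there are at most $q$ runs of constant $i$. A run starting at time $r\geq 1$ has
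$$|x_r|^2\le2b^2|z_{r-1}|^2+2E_r\le2b^2Y_r+2h.$$
Thus $Y_{t+1}+h\le G'(Y_r+h)$ throughout that run.

Consequently, if $Y\le h$ when a level is set, then $Y_{t+1}\le Lh$ at every time $t$ at which it is in force. The next level exceeds $Lh$, so this holds for every level by induction. Since $h\le LE_t$, we get $Y_{t+1}\le L^2E_t$. This is (1) with $\gamma=L$. ∎

Next, we record how each move changes the free budget.

**Lemma 2.** *If a fresh copy starts at time $t+1$, then*
$$F_{t+1}(\theta)=S_t(\theta)-|u_t|_R^2+\gamma^2\big(|x_{t+1}-\theta z_t|^2-(1-\epsilon)|x_{t+1}|^2\big). \tag{7}$$
*If the copy continues after Leak$(\lambda)$, then, with $\rho=1-\lambda$,*
$$W_{t+1}(\theta)=\rho^2\big(W_t(\theta)-|\bar u_t|_R^2\big)+\gamma^2|x_{t+1}-\rho\theta\bar z_t|^2-|x_{t+1}|_Q^2, \tag{8}$$
$$F_{t+1}(\theta)=F_t(\theta)+(1-\rho^2)W_t(\theta)-\gamma^2\big(2\lambda\langle w_t(\theta),Ax_t\rangle+\lambda^2|Ax_t|^2\big). \tag{9}$$

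*Proof.* In all cases,
$$S_{t+1}(\theta)=S_t(\theta)-|u_t|_R^2+\gamma^2|w_t(\theta)|^2-|x_{t+1}|_Q^2.$$
A fresh copy has credit $\gamma^2(1-\epsilon)|x_{t+1}|^2-|x_{t+1}|_Q^2$, which gives (7). Equation (8) is the definition of the credit for the extended list and the scale $\rho\alpha$. Since $u_t=\rho\bar u_t$, we have
$$x_{t+1}-\rho\theta\bar z_t=w_t(\theta)+\lambda Ax_t. \tag{10}$$
Subtracting (8) from the recursion for $S$ now gives (9). ∎

**Proof of Theorem 1.** We show by induction that $F_t(\theta)\ge0$ for all $\theta\in\Theta$, starting from $F_0=0$.

Suppose this holds at time $t$. Then $S_t(\theta)\ge|u_t|_R^2$. For an override this follows from (5), and for a leak it follows from $S_t\ge W_t$ and (4). Thus the induction also proves (1).

For all vectors $x$ and $y$,
$$|x-y|^2-(1-\epsilon)|x|^2\ge\epsilon|x|^2-2|x||y|\ge-|y|^2/\epsilon. \tag{11}$$
There are four cases.

1. After an override, (5), (7) and (11) give $F_{t+1}\ge0$.
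2. After Leak$(0)$, equation (9) gives $F_{t+1}=F_t$.
3. After a positive leak that starts a fresh copy, $|x_{t+1}|>2b\ell/\epsilon\ge2|\theta z_t|/\epsilon$. The middle expression in (11) is nonnegative, so (7) gives $F_{t+1}\ge0$.
4. After a positive leak that continues the copy, $|w_t(\theta)|\le3b\ell/\epsilon$ and $|Ax_t|\le b\ell$. The term subtracted in (9) is at most $7\gamma^2b^2\ell^2\lambda/\epsilon$, so (4) and (6) give $F_{t+1}\ge0$. ∎

## B Regret Analysis

**Overview of proof.** Lemma 3 establishes the gap between the minimax gain and the LQR cost. Lemmas 4–6 analyze the warm-up with its safeguards switched off. Lemma 7 concludes that the safeguards are not triggered and that the warm-up ends with a budget of order $\ell^4/\epsilon$. Lemma 8 analyzes the learner on its own. We then verify that every proposal of the learner passes (5).

Throughout, $C$ denotes a constant that depends only on $(\Theta,Q,R,\bar\gamma)$ and may change between occurrences. It never depends on $C_0$. Since $\ell\ge C_0\log2$, we may assume that $\ell$ exceeds any such constant. Note also that $\gamma\ge\gamma_*$, because a fallback started at $0$ has gain at most $\gamma$.

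**Lemma 3.** *We have $\gamma_*\ge1$ and $\Delta:=n\gamma_*^2-\max_{\theta\in\Theta}\operatorname{tr}P(\theta)>0$.*

*Proof.* Fix $\theta\in\Theta$ and $x\in\mathbb R^n$, and write $P=P(\theta)$. Take a controller with gain at most $\gamma'$, fix its seed, and apply the disturbances $x,w,0,0,\dots$. Its input $u$ at time $1$ does not depend on $w$. Its cost from time $2$ onwards is at least $|x_2|_P^2$. Hence
$$c(x,u)+|Ax+Bu+w|_P^2\le(\gamma')^2(|x|^2+|w|^2)\qquad\text{for all }w. \tag{12}$$
In particular $|u|\le\gamma'|x|$. Let $\gamma'\downarrow\gamma_*$ along a sequence on which $u$ converges. This gives an input $u$ satisfying (12) with $\gamma'=\gamma_*$. Letting $|w|\to\infty$ shows that $I\preceq Q\preceq P\preceq\gamma_*^2I$.

Suppose that $P=\gamma_*^2I$. The quadratic terms in $w$ then cancel in (12), which forces $Ax+Bu=0$. Taking $w=0$ and using (2) gives $u=Kx$. Thus $u$ minimizes the left side of (2), so $Ru=-B^\top P(Ax+Bu)=0$. Since $x$ was arbitrary, $A=0$, and therefore $Q=P=\gamma_*^2I$.

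Every other $\theta'\in\Theta$ then satisfies $\gamma_*^2I=Q\preceq P(\theta')\preceq\gamma_*^2I$. The same argument shows that its state matrix vanishes, contradicting Assumption 1. Hence $\operatorname{tr}P(\theta)<n\gamma_*^2$ on $\Theta$. Continuity and compactness finish the proof. ∎

**The ideal warm-up.** The initial move Override$(0)$ is admissible, and (7) gives
$$F_1(\theta)=\gamma^2\epsilon|w_0|^2\qquad\text{for all }\theta. \tag{13}$$
The *ideal warm-up* runs step 2 of Algorithm 2 without checking the budget and without starting further fresh copies. After the last stage it uses Leak$(0)$ forever.

Let $\lambda_t$ be the leak used at time $t$, with $\lambda_0=0$, and put $\rho_t=1-\lambda_t$. Both $\bar z_t$ and $\lambda_t$ are functions of $w_0,\dots,w_{t-1}$. We always have $\lambda_t\le1/(8H)$, and $\lambda_t>0$ implies $|\bar z_t|\le\ell$.

Split each stage into *blocks* of $H$ consecutive active times. Define
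$$T_0=2\ell N,\qquad\nu=\frac{\Delta}{400n},\qquad\bar w_t=w_t+\lambda_tA_\star x_t,\qquad d_t(\theta)=\rho_t(\theta_\star-\theta)\bar z_t.$$
By (10),
$$x_{t+1}-\rho_t\theta\bar z_t=w_t(\theta)+\lambda_tAx_t=\bar w_t+d_t(\theta). \tag{14}$$
Let $\Theta'\subseteq\Theta$ be a $T_0^{-2}$-net of $\Theta$ with at most $(CT_0^2)^{n(n+m)}$ elements.

**Lemma 4.** *With probability at least $1-\delta/2$, the ideal warm-up satisfies the following for every $\theta=[A\ B]\in\Theta'$.*

*(a) $|w_0|\ge\delta/8$, $\max_{t\le T_0}|w_t|\le\ell$, and $\sum_{t<T_0}|w_t|^2\le2nT_0$.*

*(b) For $1\le r<t\le T_0$, we have $\sum_{s=r}^{t-1}\big(\tfrac14|d_s(\theta)|^2+2\langle d_s(\theta),w_s\rangle\big)\ge-8\ell$.*

*(c) For every block $I$, we have $\sum_{s\in I,\,s\le T_0}\langle w_s,Ax_s\rangle\le b\ell\sqrt{2H\ell}$.*

*(d) Every interval of at most $2N$ times in $[1,T_0]$ contains at most $N/4$ times with $W_t(\theta)<\nu$.*

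*Proof.* The first claim in (a) fails with probability at most $\delta/8$. By Gaussian tail bounds, the other two fail with probability at most $CT_0e^{-\ell}$.

For predictable vectors $\phi_s$, the process $\exp\sum_s(\langle\phi_s,w_s\rangle-|\phi_s|^2/2)$ is a nonnegative supermartingale. Taking $\phi_s=-d_s(\theta)/4$ shows that each instance of (b) fails with probability at most $e^{-\ell}$. Membership in a given block is predictable, and $\sum_{s\in I}|Ax_s|^2\le b^2\ell^2H$. Taking $\phi_s$ to be a suitable constant multiple of $\mathbf 1\{s\in I\}Ax_s$ gives the same failure probability for each instance of (c).

For (d), fix $t\ge1$ and let $e$ be a unit eigenvector of $Q$ for its least eigenvalue. Condition on the past and on the component of $w_t$ orthogonal to $e$. By (8), $W_{t+1}(\theta)$ is a quadratic polynomial in the standard Gaussian variable $\zeta=\langle e,w_t\rangle$. Its leading coefficient is
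$$\gamma^2-\lambda_{\min}(Q)\ge\gamma_*^2-\operatorname{tr}P(\theta)/n\ge\Delta/n.$$
By (4), this polynomial is nonnegative for every $\zeta$. It is therefore at least $(\Delta/n)(\zeta-\zeta_0)^2$, where $\zeta_0$ is its minimizer.

Thus $W_{t+1}(\theta)<\nu$ requires $|\zeta-\zeta_0|<1/20$, which has conditional probability at most $1/20$. By the Azuma–Hoeffding inequality, a fixed interval of at most $2N$ times contains at most $1+N/10+\sqrt{N\ell}\le N/4$ such times, except with probability $e^{-\ell}$. The added $1$ accounts for time $1$.

The total failure probability is at most $\delta/8+(CT_0)^{2n(n+m)+2}e^{-\ell}$. Since $T_0\le4\ell^9/\epsilon$, this is at most $\delta/2$ when $C_0$ is large enough. ∎

In the next two lemmas we work on the event of Lemma 4.

**Lemma 5.** *We have $\sum_{t=1}^{T_0}c(\bar z_t)\le CT_0$ and $\tau\le T_0$. Each stage lies in an interval of at most $2N$ times.*

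*Proof.* Put $G_t=W_t(\theta_\star)-|\bar u_t|_R^2\ge0$. Then $G_1+c(\bar z_1)\le\gamma^2|w_0|^2$, and (8) and (14) give
$$G_{t+1}+c(\bar z_{t+1})\le G_t+\gamma^2|\bar w_t|^2.$$
Also $|\bar w_t|\le|w_t|+b\ell/(8H)\le|w_t|+1$. Summing and using (a) proves the first claim.

Each inactive time has $c(\bar z_t)>\ell^2$. So $[1,T_0]$ contains at most $CT_0/\ell^2<N$ inactive times. The remaining claims follow, since there are $\ell$ stages of $N$ active times. ∎

The following lemma is the main step. It shows that the free budget doubles from stage to stage, for wrong models as well as for the true one.

**Lemma 6.** *Let $t$ be a time in stage $k$, or the time immediately after that stage. Then*
$$\min_{\theta\in\Theta}F_t(\theta)\ge\lambda^{(k)}\nu N/16.$$

*Proof.* Fix $\theta\in\Theta'$ and omit it from the notation. By (9), (14) and $1-\rho_t^2\ge\lambda_t$,
$$F_{t+1}-F_t\ge\lambda_t(W_t-\xi_t),\qquad\xi_t:=2\gamma^2\langle\bar w_t+d_t,Ax_t\rangle. \tag{15}$$
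At active times $|\xi_t|\le C\ell^2$. At inactive times $F$ does not change.

*Step 1: prediction errors create credit.* Put $a_{s,t}=\prod_{s<r<t}\rho_r^2$. The credit at time $1$ does not depend on the model. Hence (8), (14) and $W_t(\theta_\star)\ge0$ give
$$W_t\ge\gamma^2\sum_{s=1}^{t-1}a_{s,t}\big(|\bar w_s+d_s|^2-|\bar w_s|^2\big).$$
By Young's inequality,
$$|\bar w_s+d_s|^2-|\bar w_s|^2\ge\tfrac12|d_s|^2+\big(\tfrac14|d_s|^2+2\langle d_s,w_s\rangle\big)-4\lambda_s^2b^2\ell^2.$$

The weights $a_{s,t}$ are nondecreasing in $s$ and end at $1$. So the weighted sum of the middle terms is a convex combination of the sums in (b), and is at least $-8\ell$.

By telescoping, $\sum_sa_{s,t}\lambda_s\le\sum_sa_{s,t}(1-\rho_s^2)\le1$. So the weighted sum of the terms $4\lambda_s^2b^2\ell^2$ is at most $b^2\ell^2/(2H)\le\ell$. We conclude that
$$W_t\ge\gamma^2\Big(\tfrac12\sum_{s=1}^{t-1}a_{s,t}|d_s|^2-9\ell\Big)\qquad(t\le T_0). \tag{16}$$

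*Step 2: each block pays for the cross terms of the previous one.* Let $I$ and $I'$ be consecutive blocks. Put $Y=\sum_{s\in I}|d_s|^2$ and $\omega=\min_{t\in I'}W_t$. For $s\in I$ and $t\in I'$, we have $a_{s,t}\ge(1-\frac1{4H})^{2H}\ge\frac12$. Thus (16) and $\gamma\ge1$ imply $Y\le4\omega+36\ell$.

By (c) and the Cauchy–Schwarz inequality,
$$\sum_{s\in I}\xi_s\le2\gamma^2\big(b\ell\sqrt{2H\ell}+b^2\ell^2+b\ell\sqrt{HY}\big)\le C\ell^{7/2}+C\ell\sqrt{H\omega}.$$
Now use $C\ell\sqrt{H\omega}\le H\omega/2+C^2\ell^2/2$ and $H=\ell^4$. For large $\ell$,
$$\sum_{s\in I}\xi_s\le\frac{\nu H}{16}+\frac12\sum_{t\in I'}W_t. \tag{17}$$

*Step 3: one stage.* Let $J$ be an initial segment of a stage. Apply (17) to each block whose successor lies entirely in $J$. At most $2H$ times of $J$ remain, and their cross terms sum to at most $C\ell^2H\le\nu N/16$. Hence
$$\sum_{t\in J}(W_t-\xi_t)\ge\frac12\sum_{t\in J}W_t-\frac{\nu N}{8}.$$
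The right side is always at least $-\nu N/8$. If $J$ is a whole stage, then (d) and Lemma 5 give $\sum_{t\in J}W_t\ge3\nu N/4$. The right side is then at least $\nu N/4$.

*Step 4: induction over stages.* We claim that $F\ge\lambda^{(k)}\nu N/4$ at the start of stage $k$. For $k=1$, equation (13) and (a) give
$$F_1\ge\epsilon\delta^2/64\ge2^{-\ell}\nu N\ge\lambda^{(1)}\nu N/4$$
when $C_0$ is large enough. If the claim holds for $k$, then (15) and Step 3 give $F\ge\lambda^{(k)}\nu N/8$ throughout that stage. At its end they give $F\ge\lambda^{(k)}\nu N/2$, which is the claim for $k+1$.

*Step 5: from the net to $\Theta$.* By (8) and Lemma 5, the function $W_s(\cdot)$ is $CT_0$-Lipschitz on $\Theta$ for $s\le T_0$. By (9), the increment $F_{s+1}(\cdot)-F_s(\cdot)$ is then $C\lambda_sT_0$-Lipschitz. Since $F_1$ is constant, $F_t(\cdot)$ is $C\lambda^{(k)}T_0^2$-Lipschitz up to the end of stage $k$. Passing from $\Theta'$ to $\Theta$ therefore loses at most $C\lambda^{(k)}\le\lambda^{(k)}\nu N/16$. ∎

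**Lemma 7 (Warm-up).** *With probability at least $1-\delta/2$, LEASH completes its warm-up without requesting an inadmissible move, and*
$$\sum_{t<\tau}c_t\le\frac{C\ell^9}{\epsilon},\qquad|x_\tau|\le2b\ell,\qquad\min_{\theta\in\Theta}S_\tau(\theta)\ge\frac{\nu\ell^4}{128\epsilon}.$$

*Proof.* Work on the event of Lemma 4. Since $N\ge\ell^8/\epsilon$, Lemma 6 implies (6) at every time of every stage. At these times $|x_{t+1}|\le b\ell+|w_t|\le2b\ell$, so no fresh copy is triggered. By induction on time, LEASH agrees with the ideal warm-up until $\tau$. The same estimate bounds $x_\tau$.

The cost bound follows from Lemma 5 and $c_t\le c(\bar z_t)$. Finally, $S_\tau\ge F_\tau$ by (4), and Lemma 6 with $k=\ell$ gives $F_\tau\ge\nu N/(128H)$. ∎

**The learning phase.** We use the self-normalized bound of Abbasi-Yadkori, Pál and Szepesvári (2011, Theorem 1). Let $\phi_s$ be predictable vectors, let $\eta_s$ be conditionally standard Gaussian scalars, and put $V_t=I+\sum_{s<t}\phi_s\phi_s^\top$. With probability at least $1-e^{-\ell}$, for all $t$,
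$$\Big|\sum_{s<t}\phi_s\eta_s\Big|^2_{V_t^{-1}}\le\log\det V_t+2\ell.$$
For standard Gaussian vectors $\eta_s$, apply this to each coordinate and use the Cauchy–Schwarz inequality. With probability at least $1-Ce^{-\ell}$, simultaneously for all $t$ and all matrices $M$,
$$\Big(\sum_{s<t}\langle M\phi_s,\eta_s\rangle\Big)^2\le C\Big(\ell+\log\Big(1+\sum_{s<t}|\phi_s|^2\Big)\Big)\Big(\|M\|_F^2+\sum_{s<t}|M\phi_s|^2\Big). \tag{18}$$

**Lemma 8 (Learner).** *Run Algorithm 1 without interruption from a state with $|x_0|\le2b\ell$. Put $\ell_t=\ell+\log(t+1)$. With probability at least $1-\delta/2$, for all $t\ge0$,*
$$|z_t|^2\le C(\ell^3+\ell_t), \tag{19}$$
$$\sum_{s<t}c_s\le t\operatorname{tr}P(\theta_\star)+C(\ell^3+\ell_t\sqrt t), \tag{20}$$
$$\min_{\theta\in\Theta}\sum_{s<t}|w_s(\theta)|^2\ge nt-C\ell_t\sqrt t. \tag{21}$$

*Proof.* We work on the event that (18) holds for both $(\phi_s,\eta_s)=(z_s,w_s)$ and $(\phi_s,\eta_s)=(\sigma_s(x_s,v_s),g_s)$, and that for all $t$,
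$$|w_t|^2+|g_t|^2\le C\ell_t,$$
$$\Big\|\sum_{s<t}(w_sw_s^\top-I)\Big\|\le C(\sqrt{t\ell_t}+\ell_t),\qquad\Big\|\sum_{s<t}\sigma_s^2(g_sg_s^\top-I)\Big\|\le C\ell_t.$$
The last bound uses $\sum_{s<t}\sigma_s^4\le1+\log(t+1)$. By Bernstein's inequality and a union bound over $t$, this event has probability at least $1-Ce^{-\ell}\ge1-\delta/2$.

Put $t_0=\ell^3$, $P=P(\theta_\star)$ and $K=K(\theta_\star)$. We have $\sqrt t\le\sum_{s<t}\sigma_s^2\le2\sqrt t$. For $t\ge t_0$ we also have $\ell_t/\sqrt t\le C/\sqrt\ell$.

*Step 1: stability.* Until time $t_0$, the map $\pi$ sees the disturbances $w_s+\sigma_sB_\star g_s$ under the model $\theta_\star$. Hence (3) gives
$$\sum_{s<t_0}|z_s|^2+|x_{t_0}|^2\le C\ell^3.$$

By (2), $|(A_\star+B_\star K)x|_P^2\le(1-1/\|P\|)|x|_P^2$. Since $K(\cdot)$ is Lipschitz, there are $r>0$ and $\varrho<1$, depending only on $(\Theta,Q,R)$, such that $s\geq t_0$ and $\|\hat\theta_s-\theta_\star\|\le r$ imply
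$$|x_{s+1}|_P\le\varrho|x_s|_P+C(|w_s|+\sigma_s|g_s|).$$
Suppose that $t\ge t_0$ and that the estimates have this accuracy for all $s\in[t_0,t)$. Unrolling the recursion, and using that $K(\cdot)$ is bounded on $\Theta$, gives (19) at time $t$ and
$$\sum_{s\le t}|z_s|^2\le C_1t \tag{22}$$
for a fixed constant $C_1\ge1$.

*Step 2: identification.* Assume (22). For a unit vector $(p,q)\in\mathbb R^n\times\mathbb R^m$, put $X=\sum_{s<t}(p^\top x_s+q^\top u_s)^2$.

Substitute $u_s=v_s+\sigma_sg_s$ and expand the square. By (18) with $M=q(p,q)^\top$, the cross term is at least $-\sum_{s<t}(p^\top x_s+q^\top v_s)^2-C\ell_t$. Hence
$$X\ge|q|^2\sqrt t-C\ell_t.$$
Expanding $x_{s+1}=\theta_\star z_s+w_s$ in the same way, with $M=pp^\top\theta_\star$, gives $\sum_{s<t}(p^\top x_s)^2\ge|p|^2t/2-C\ell_t$. Therefore
$$X\ge\tfrac12\sum_{s<t}(p^\top x_s)^2-\sum_{s<t}(q^\top u_s)^2\ge|p|^2t/4-C_1|q|^2t-C\ell_t.$$
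Use the first bound when $|q|^2\ge1/(16C_1)$ and the second otherwise. For large $\ell$, this gives $\sum_{s<t}z_sz_s^\top\succeq(\sqrt t/C)I$.

For every $\theta\in\Theta$, inequality (18) with $M=\theta_\star-\theta$ also gives
$$\sum_{s<t}|w_s(\theta)|^2-\sum_{s<t}|w_s|^2\ge\tfrac12\sum_{s<t}|(\theta_\star-\theta)z_s|^2-C\ell_t. \tag{23}$$
The left side is nonpositive at $\theta=\hat\theta_t$. Thus, for large $\ell$,
$$\|\hat\theta_t-\theta_\star\|^2\le C\ell_t/\sqrt t\le r^2. \tag{24}$$

The hypothesis of Step 1 is vacuous at $t=t_0$. By induction, (22) and (24) hold for all $t\ge t_0$, and (19) holds for all $t$. In particular, $\sum_{s<t}|z_s|^2\le C(\ell^3+t)$ for every $t$. So (23) holds for every $t$, and it implies (21).

*Step 3: cost.* Summing (2) along the trajectory gives
$$\sum_{s<t}c_s\le|x_0|_P^2+\sum_{s<t}|w_s|_P^2+2\sum_{s<t}\langle P\theta_\star z_s,w_s\rangle+C\sum_{s<t}|u_s-Kx_s|^2.$$
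The first term is at most $C\ell^2$. The second is at most $t\operatorname{tr}P+C\ell_t\sqrt t$. The third is at most $C\sqrt{\ell_t(\ell^3+t)}$ by (18). By (24), the last term is at most
$$C\ell^3+C\ell_t\sum_{t_0\le s<t}\frac{|x_s|^2}{\sqrt s}+C\sum_{s<t}\sigma_s^2|g_s|^2.$$
Summation by parts and (22) bound this by $C(\ell^3+\ell_t\sqrt t)$. This proves (20). ∎

**Proof of Theorem 2.** LEASH makes only admissible moves, so Theorem 1 gives the gain bound.

The time $\tau$ is a stopping time, and the conclusions of Lemma 7 are determined by the history up to $\tau$. Condition on a history for which they hold, and apply Lemma 8 to the uninterrupted learner started at $x_\tau$. Both sets of conclusions hold with probability at least $1-\delta$.

Along this trajectory, for every $\theta\in\Theta$ and $t\ge0$, inequalities (20) and (21) give
$$\begin{aligned}
S_{\tau+t}(\theta)-|u_{\tau+t}|_R^2&\ge S_\tau(\theta)+\gamma^2\sum_{s<t}|w_{\tau+s}(\theta)|^2-\sum_{s\le t}c_{\tau+s}\\
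&\ge\frac{\nu\ell^4}{128\epsilon}+\Delta t-C\big(\ell^3+\ell_t\sqrt{t+1}\big)\\
&\ge\frac{\nu\ell^4}{128\epsilon}+\frac{\Delta t}{2}-C\ell^3.
\end{aligned}$$
By (19), the reserve required in (5) satisfies
$$\frac{\gamma^2b^2|z_{\tau+t}|^2}{\epsilon}\le\frac{C(\ell^3+\log(t+1))}{\epsilon}\le\frac{C\ell^3}{\epsilon}+\frac{\Delta t}{2}.$$
The last step uses $\log(t+1)\le\eta(t+1)+\log(1/\eta)$, with $\eta$ a small constant multiple of $\epsilon$, together with $\log(1/\epsilon)\le\ell$.

For large $\ell$, test (5) therefore holds at every time. So LEASH follows the uninterrupted learner forever. Adding the warm-up cost from Lemma 7 to (20) proves the regret bound. ∎

**Proof of Corollary 1.** Put $\gamma=(1+\epsilon)\gamma_*\le2\gamma_*$. A controller with gain at most $(1+\epsilon/2)\gamma_*$ exists, and it yields a $(\gamma,\epsilon/4)$-fallback.

Any controller with gain at most $\gamma$ has expected regret at most $n\gamma^2T$. This proves the bound with $T$ in the minimum, and it settles the case $\epsilon<1/T$.

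If $\epsilon\ge1/T$, apply Theorem 2 with $\delta=T^{-2}$, so that $\ell=O(\log T)$. By (1) and the Cauchy–Schwarz inequality, the failure event contributes at most
$$\gamma^2\sqrt\delta\,\Big(\mathbb E\Big[\Big(\sum_{t<T}|w_t|^2\Big)^2\Big]\Big)^{1/2}\le C$$
to the expected regret. ∎

## C Lower Bound

In this appendix, $C$ denotes an absolute constant and superscripts denote coordinates.

On $\Theta_0$, the feedback $u_t=(-x_t^{(1)},0)$ has squared gain $2$ in the first coordinate and at most $16/9$ in the second. Thus $\gamma_*^2\le2$. Every controller considered in $\mathcal R^*(T,\epsilon)$ therefore has squared gain at most $G:=2+6\epsilon$. We first show that such a controller is initially close to deadbeat.

**Lemma 9.** *Suppose a controller has squared gain at most $G$ on $\Theta_0$. For every system in $\Theta_0$, every seed and every disturbance sequence, the quantity $v_t=x_t^{(1)}+u_t^{(1)}$ satisfies*
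$$v_t^2\le4\epsilon\sum_{s<t}|w_s|^2.$$

*Proof.* Fix the system. Put $\xi_t=x_t^{(1)}$ and $E_t=\sum_{s<t}(G|w_s|^2-c_s)$. Let $p$ be the largest number such that $E_t\ge p\xi_t^2$ for all times, seeds and disturbances. Inequality (1) gives $p\ge1$, and considering $t=1$ gives $p\le G$.

Extend any history by the disturbance $w_t=(\omega,0)$. The inequality $E_{t+1}\ge p\xi_{t+1}^2$ implies
$$E_t-\xi_t^2-(v_t-\xi_t)^2\ge p(v_t+\omega)^2-G\omega^2\qquad\text{for all }\omega\in\mathbb R.$$
If $p=G$, this forces $v_t=0$, and we are done.

Otherwise, maximize over $\omega$. With $h=pG/(G-p)$, we obtain
$$E_t\ge\xi_t^2+(v_t-\xi_t)^2+hv_t^2\ge\frac{1+2h}{1+h}\,\xi_t^2.$$
By the maximality of $p$,
$$\frac1h+\frac1G=\frac1p\le\frac{1+h}{1+2h}\le\frac12+\frac1{4h}.$$
Rearranging gives $1/h\le4\epsilon/G$. Hence $v_t^2\le E_t/h\le4\epsilon\sum_{s<t}|w_s|^2$. ∎

**Proof of Theorem 3.** Fix a controller with squared gain at most $G$. All second moments below are finite by (1).

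*Reduction to input errors.* For a scalar system with coefficients $(a,\beta)$, the finite-horizon Riccati recursion is
$$p_T=0,\qquad p_t=1+\frac{a^2p_{t+1}}{1+\beta^2p_{t+1}}.$$
For both coordinates of $\Theta_0$, this map sends $[1,2]$ into itself and is a $\frac14$-contraction there. The optimal expected cost over $T$ steps is therefore at least $T\operatorname{tr}P(\theta_\star)-C$. Completing squares along the recursion gives
$$\mathbb E\,\mathrm{Reg}(T)\ge\sum_{t<T}\mathbb E\big(u_t^{(1)}+k_tx_t^{(1)}\big)^2+\sum_{t<T}\mathbb E\big(u_t^{(2)}+\beta k_t'x_t^{(2)}\big)^2-C. \tag{25}$$
Here the finite-horizon feedback coefficients satisfy $0\le k_t\le\frac23$ and $0\le k_t'\le\frac12$, with $k_t'\ge\frac18$ for $t\le T-2$. The number $k_t'$ depends on $\beta$ only through $\beta^2$.

*The term $\min\{T,1/\epsilon\}$.* Lemma 9 gives $\mathbb Ev_t^2\le8\epsilon t$, and $\mathbb E(x_t^{(1)})^2\ge1$ for $t\ge1$. Moreover,
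$$u_t^{(1)}+k_tx_t^{(1)}=v_t-(1-k_t)x_t^{(1)}.$$
For $1\le t\le1/(288\epsilon)$, the $L^2$ norm of this variable is at least $\frac13-\frac16=\frac16$. So, for every $\beta$, the first sum in (25) is at least $\min\{T,1/\epsilon\}/C-1$.

*The term $\sqrt T$.* We use the two-point construction of Cassel et al. (2020). Let $\beta_0=T^{-1/4}$, and let $\mathbb P_\pm$ be the laws of the trajectory under $\beta=\pm\beta_0$. Define
$$L_\pm=\sum_{t<T}\big(u_t^{(2)}\pm\beta_0k_t'x_t^{(2)}\big)^2,\qquad Z=\beta_0^2\sum_{t<T}\big(k_t'x_t^{(2)}\big)^2.$$
Then $L_++L_-\ge2Z$. We show that $\max\{\mathbb E_+L_+,\mathbb E_-L_-\}\ge\sqrt T/C$ for large $T$. We may assume that $\mathbb E_+L_+\le\sqrt T$.

By (1), $\mathbb E_+Z\le C\beta_0^2T=C\sqrt T$. Hence
$$\mathbb E_+\sum_{t<T}(u_t^{(2)})^2\le2\mathbb E_+L_++2\mathbb E_+Z\le C\sqrt T.$$
The chain rule for relative entropy gives
$$\mathrm{KL}(\mathbb P_+\,\|\,\mathbb P_-)\le2\beta_0^2\,\mathbb E_+\sum_{t<T}(u_t^{(2)})^2\le C.$$
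Let $\mathcal E=\{L_+\ge L_-\}$. The Bretagnolle–Huber inequality yields
$$\mathbb P_+(\mathcal E)+\mathbb P_-(\mathcal E^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P_+\|\mathbb P_-)}\ge1/C.$$
On $\mathcal E$ we have $L_+\ge Z$, and on $\mathcal E^c$ we have $L_-\ge Z$.

Under either law and for each $t\ge1$, the event $|x_t^{(2)}|\ge\frac12$ has conditional probability at least $\frac12$ given the past. By the Azuma–Hoeffding inequality, $Z\ge\sqrt T/C$ except with probability $Ce^{-T/C}$. For large $T$, it follows that $\mathbb E_+L_++\mathbb E_-L_-\ge\sqrt T/C$.

So the second sum in (25) is at least $\sqrt T/C$ for one of the two values of $\beta$. The bound on the first sum holds for both values. Adding the two bounds proves the theorem for large $T$, and the additive constant covers the remaining $T$. ∎
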